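# Strong Attack Limits of Based Gradual Semantics and Dung's Complete Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Based gradual semantics, introduced by Libman, Oren and Yun, compute the acceptability degree of an argument from its initial weight and a homogeneous aggregate of its attackers. We ask which arguments keep a positive degree when all attacks are made infinitely strong.

We answer this for finite frameworks, positive weights, and every based semantics whose aggregation is continuous, depends only on the attackers' degrees, and responds to each single attacker. The surviving arguments always form a complete extension in Dung's sense, and every complete extension arises in this way. The weights which select a given extension form an explicitly described, contractible region. It is open exactly when the extension is preferred, and closed exactly when it is grounded. For the $L^p$-based semantics with finite $p$, and for the max-based semantics, we compute the dimension of every region from the odd cycles among the undecided arguments. As an application, we show that every preferred extension is stable provided that no odd cycle is the only cycle cover of its own arguments.

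**Keywords:** Argumentation · Gradual semantics · Complete extensions · Inverse problems

## 1 Introduction

An abstract argumentation framework is a directed graph of arguments and attacks. Dung's semantics [1] evaluate it by listing sets of jointly acceptable arguments, called *extensions*. *Weighted gradual semantics* [2, 3] instead turn initial weights into numerical *acceptability degrees*. The two approaches behave very differently. A framework may have exponentially many complete extensions, whereas the h-categorizer, max-based and card-based semantics return a single vector, in which an attack weakens its target but never defeats it.

Libman, Oren and Yun [4] placed these three semantics in a family of *based* semantics, given by equations $x_i=w_i/(1+f_i(x))$ with $f$ increasing and homogeneous. For a large sub-family they solved the *inverse problem* [5] of finding the weights which produce given degrees. Their family is closed under replacing $f$ by $tf$, so each member comes with a scale of ever stronger attacks. This raises several questions. Which arguments survive as $t\to\infty$? Which sets of survivors can be obtained by choosing the weights? Which of them occur for randomly chosen weights? Under the assumptions of Definition 3.1, and for positive weights, our contributions are as follows.

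- We show that the degrees converge, and that the survivors form a complete extension.
- We solve the inverse problem for the limit. In particular, every complete extension is selected by some weights.
- We show that the resulting partition of the space of weights encodes inclusion between complete extensions, and hence the grounded and preferred semantics.
- We determine the dimension of each part for the $L^p$-based semantics with $p<\infty$ and for the max-based semantics. In terms of which extensions occur with positive probability, these are the two extremes of the whole family.
- We deduce a sufficient condition for preferred and stable extensions to coincide. It contains the classical cases of frameworks without odd cycles and of symmetric frameworks without self-attacks.

Links between degrees and extensions have been sought since the work of Cayrol and Lagasquie-Schiex [6]. Closest in aim are Gabbay and Rodrigues [7], who designed an iteration which leads from initial values to an extension. We instead find the extensions inside the standard gradual semantics. Zaninotto et al. [8] go in the opposite direction, building degrees from the labellings of random subframeworks. Oren and Yun [9] continue the study of achievable degrees at a fixed attack strength.

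The closest mathematical work lies outside argumentation. Bordenave, Lelarge and Salez [10] take the corresponding limit of the h-categorizer recursion on trees in order to study matchings. Our monotonicity and comparison arguments, which apply the recursion twice, follow theirs. For symmetric attacks and unit weights, the h-categorizer equation is a rescaled vector Dyson equation, whose limiting mass and decay rates were found by Krüger and Renfrew [11]. We allow arbitrary directed graphs and non-linear aggregation, and we study how the limit depends on the weights. To our knowledge, neither this dependence nor its connection with Dung's semantics has been considered.

Section 2 recalls the necessary background. Section 3 constructs the limit and states three inverse problems, which Section 4 addresses for general aggregation. Section 5 gives sharper results for $L^p$-based schemes, Section 6 applies them to Dung's semantics, and Section 7 concludes. Proofs are in the appendix.

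## 2 Background

An **argumentation framework** is a pair $\mathcal G=\langle\mathcal A,\mathcal D\rangle$ with $\mathcal A=\{1,\dots,n\}$ and $\mathcal D\subseteq\mathcal A\times\mathcal A$. We write $\mathrm{Att}(i)$ for the set of attackers of $i$, $S^+$ for the set of arguments attacked by $S$, and $\mathcal G[S]$ for the subframework induced on $S$. Cycles are directed and simple, and a self-attack is a cycle of length one.

**Definition 2.1 (Extensions [1]).** A set $E\subseteq\mathcal A$ is a **complete extension** if $E\cap E^+=\emptyset$ and $E=\{i:\mathrm{Att}(i)\subseteq E^+\}$. The least complete extension is the **grounded** extension, and the maximal ones are **preferred**. A complete extension is **stable** if $E\cup E^+=\mathcal A$.

Given a complete extension $E$, we always write $O=E^+$ for the rejected arguments and $U=\mathcal A\setminus(E\cup O)$ for the undecided ones. We use three immediate facts throughout:

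- all attackers of $E$ lie in $O$;
- every argument of $O$ has an attacker in $E$;
- every argument of $U$ has an attacker in $U$ and none in $E$.

An **initial component** of $\mathcal G[U]$ is a strongly connected component which is not attacked from the rest of $U$.

Products, quotients, powers and logarithms of vectors are taken entrywise, and $\preceq$ is the entrywise order. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere, and $\mathbf 1_S$ is the indicator vector of $S$. Let $P(S)\cong(0,\infty)^S$ be the set of non-negative vectors with support exactly $S$. Our **space of weights** is $P=P(\mathcal A)$.

A function $f$ is **increasing** if it preserves $\preceq$, and **homogeneous** if $f(cx)=cf(x)$ for $c\ge0$. We rely on the following result.

**Theorem 2.2 ([4, Section 3.3]).** *Let $w\in[0,1]^n$ and let $f\colon[0,1]^n\to[0,\infty)^n$ be bounded, increasing and homogeneous. Then $x\mapsto w/(1+f(x))$ has a unique fixed point in $[0,1]^n$, and its iterates converge to this point from every starting vector.*

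**Example 2.3.** Let $A$ be a non-negative matrix with $a_{ij}>0$ exactly when $j$ attacks $i$. For $1\le p\le\infty$, the **$L^p$-based** scheme uses
$$f_i(x)=\|(a_{i1}x_1,\dots,a_{in}x_n)\|_p .$$
When $A$ is the adjacency matrix, $p=1,2,\infty$ give the weighted **h-categorizer**, **Euclidean-based** and **max-based** semantics. On positive weights, every $(L^p,\lambda,\mu,A)$-based scheme of [4], including the card-based one, takes this form once $\mu$ is absorbed into the weights and $\lambda$ into the matrix.

## 3 The Strong Attack Limit

### 3.1 Attack functions and the limit scheme

**Definition 3.1.** An **attack function** for $\mathcal G$ is a continuous, increasing, homogeneous map $f\colon[0,\infty)^n\to[0,\infty)^n$ such that, for every $i$,

1. $f_i$ depends only on the coordinates in $\mathrm{Att}(i)$, and
2. $f_i(\mathbf 1_{\{j\}})>0$ for every $j\in\mathrm{Att}(i)$.

All functions in Example 2.3 are attack functions. For any attack function there are constants $m,M>0$ such that
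$$m\max_{j\in\mathrm{Att}(i)}x_j\;\le\; f_i(x)\;\le\; M\max_{j\in\mathrm{Att}(i)}x_j, \tag{1}$$
where an empty maximum is $0$. From now on, $f$ is an attack function for $\mathcal G$.

For $t>0$ and $w\in P$, put $T_{t,w}(x)=w/(1+tf(x))$. Since $T_{t,cw}(cx)=c\,T_{ct,w}(x)$, Theorem 2.2 extends by rescaling to all $w\in P$ and all non-negative starting vectors. We denote the fixed point of $T_{t,w}$ by $\sigma_t(w)$. It satisfies $\sigma_t(cw)=c\,\sigma_{ct}(w)$.

For $L^p$-based schemes, the parameter $t$ replaces $A$ by $tA$. For the h-categorizer and integer $t$, it can also be read as repetition: $\sigma_t(w)$ gives the ordinary degrees after each argument is replaced by $t$ copies, with all attacks inherited.

**Theorem 3.2.** *Let $w\in P$.*

1. *As $t$ grows, $\sigma_t(w)$ is non-increasing and $t\sigma_t(w)$ is non-decreasing. In particular, $\sigma_\infty(w)=\lim_{t\to\infty}\sigma_t(w)$ exists.*
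2. *The support $E(w)$ of $\sigma_\infty(w)$ is a complete extension.*
3. *The quantity $t\sigma_t(w)_i$ stays bounded if and only if $i\in E(w)^+$.*

Thus, for large $t$, the gradual semantics ranks the arguments of $E(w)$ first, the undecided arguments next, and the rejected arguments last.

**Example 3.3.** Let two arguments attack each other, and use the h-categorizer. The equations $x_1(1+tx_2)=w_1$ and $x_2(1+tx_1)=w_2$ give $x_1-x_2=w_1-w_2$ and $x_1x_2\to0$. The heavier argument survives, with degree $|w_1-w_2|$. The grounded extension $\emptyset$ is selected only when $w_1=w_2$.

**Remark.** Condition 2 of Definition 3.1 cannot simply be dropped. Let $1$ attack $2$, let both attack $3$, and take $f(x)=(0,x_1,\min\{x_1,x_2\})$. Then both $1$ and $3$ survive.

### 3.2 The inverse problems

The **region** of a complete extension $E$ is
$$W_E=\{w\in P: E(w)=E\}.$$
The regions partition $P$. They are invariant under positive scaling, so nothing is lost by restricting the weights to $(0,1]^n$.

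**Problem 3.4.** The **realisation problem** asks which regions are non-empty, and which weights give a prescribed value of $\sigma_\infty$.

**Problem 3.5.** The **topological problem** asks for the shape of the regions, and for the extensions which can be reached from $E$ by arbitrarily small changes of weights.

**Problem 3.6.** The **robustness problem** asks which extensions are **robust**, meaning that $W_E$ has positive Lebesgue measure. Equivalently, uniformly random weights in $(0,1]^n$ select $E$ with positive probability.

## 4 Solving the Inverse Problems

For finite $t$, the inverse of $\sigma_t$ found in [4] is $x\mapsto x+tq(x)$, where
$$q(x)=x\,f(x).$$
The map $\sigma_\infty$ is in general not injective, but $q$ still describes its fibres. For a complete extension $E$, the map $q$ sends $P(U)$ into itself. Let $Z(U)$ be the closure of $q(P(U))$ in $P(U)$.

**Theorem 4.1.** *Let $E$ be a complete extension, $x\in P(E)$ and $w\in P$. Then $\sigma_\infty(w)=x$ if and only if*
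$$w=x+x\,f(z)+z\,f(x)+r\qquad\text{for some } z\in P(O),\ r\in Z(U). \tag{2}$$
*In particular, the sets $E(w)$, for $w\in P$, are exactly the complete extensions of $\mathcal G$.*

Explicit weights are obtained from $x=\mathbf 1_E$, $z=\mathbf 1_O$ and $r=q(\mathbf 1_U)$. For the h-categorizer they are $1+|\mathrm{Att}(i)|$ on $E$, $|\mathrm{Att}(i)\cap E|$ on $O$, and $|\mathrm{Att}(i)\cap U|$ on $U$.

**Example 4.2.** Let three arguments all attack one another, without self-attacks, and use the $L^p$-based scheme of the adjacency matrix. The complete extensions are $\emptyset$ and the singletons. By (2), $W_{\{1\}}=\{w:w_1>\|(w_2,w_3)\|_p\}$. Table 1 gives the resulting probabilities.

| Semantics | Each singleton | $\emptyset$ |
|---|---|---|
| h-categorizer | $1/6$ | $1/2$ |
| Euclidean-based | $\pi/12$ | $1-\pi/4$ |
| max-based | $1/3$ | $0$ |

*Table 1: Probability of selecting each extension under uniformly random weights.*

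The next theorem solves the topological problem. All topological notions are relative to $P$.

**Theorem 4.3.** *The map $\sigma_\infty$ is continuous on $P$. For complete extensions $E$ and $E'$:*

1. *$W_E$ is contractible;*
2. *$W_E$ meets the closure of $W_{E'}$ if and only if $E\subseteq E'$;*
3. *$W_E$ is open if and only if $E$ is preferred;*
4. *$W_E$ is closed if and only if $E$ is grounded.*

None of these answers depends on $f$. Table 1 shows that robustness does. To describe this dependence we distinguish two kinds of odd cycle.

**Definition 4.4.** A cycle is **rigid** if it is the only way to partition its set of arguments into cycles. Equivalently, its predecessor map is the only permutation $\pi$ of its arguments with $\pi(i)\in\mathrm{Att}(i)$ for all $i$. For a complete extension $E$:

- $\tau(E)$ is the number of initial components of $\mathcal G[U]$ with no odd cycle;
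- $\tau^*(E)$ is the number of initial components of $\mathcal G[U]$ with no rigid odd cycle.

Clearly $\tau(E)\le\tau^*(E)$. The components counted by $\tau$ are the analogue of the *ties* of Papadimitriou and Yannakakis in logic programming [12]. Rigidity is a directed form of the notion of a uniquely restricted matching [13].

**Theorem 4.5.** *Let $E$ be a complete extension.*

1. *If $\tau^*(E)=0$, then $W_E$ has non-empty interior for every attack function.*
2. *If $\tau(E)>0$, then $W_E$ has measure zero for every attack function.*

## 5 $L^p$-based Scoring Schemes

For the standard schemes we can determine the Hausdorff dimension of every region.

**Theorem 5.1.** *Let $E$ be a complete extension.*

1. *For every $L^p$-based scheme with $1\le p<\infty$, we have $\dim W_E=n-\tau(E)$.*
2. *For the max-based semantics, we have $\dim W_E=n-\tau^*(E)$.*

*In both cases, $E$ is robust if and only if $\dim W_E=n$.*

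Both parts of Theorem 4.5 are therefore sharp. An extension is robust for *some* attack function exactly when $\tau(E)=0$, and for *every* attack function exactly when $\tau^*(E)=0$.

**Example 5.2 (Example 4.2 cont.).** The two odd cycles pass through the same three arguments, so neither is rigid. Hence $\tau(\emptyset)=0$ and $\tau^*(\emptyset)=1$, in agreement with Table 1.

We next show that the three statuses of an argument typically correspond to three rates of decay.

**Theorem 5.3.** *Let $E=E(w)$. As $t\to\infty$,*
$$\sigma_t(w)_i=\begin{cases}\Theta(1)& i\in E,\\ \Theta(t^{-1/2})& i\in U,\\ \Theta(t^{-1})& i\in O.\end{cases}$$
*This holds for almost every $w\in P$ under an $L^p$-based scheme with $p<\infty$, and for every $w\in P$ under the max-based semantics.*

Exceptional weights do occur, as is known from [11]. Take the h-categorizer on a path of four arguments with mutual attacks and unit weights. The end arguments have degree $a$, where $a+ta^3=1$, and the middle ones have degree $a^2$. The rates are thus $t^{-1/3}$ and $t^{-2/3}$.

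Finally, all finite values of $p$ give the same partition up to a change of coordinates, and for symmetric matrices the partition has a closed form.

**Proposition 5.4.** *Let $1\le p<\infty$.*

1. *The $L^p$-based scheme with matrix $A$ and weights $w$ selects the same extension as the $L^1$-based scheme with matrix $(a_{ij}^p)$ and weights $w^p$.*
2. *If $A$ is symmetric, this extension is the least set $S\subseteq\mathcal A$ maximising $\sum_{i\in S}w_i^p-\sum_{i\in S^+}w_i^p$.*

For unit weights, these maximisers are the critical sets of graph theory [14]. In that case, the maximum value appears as the limiting mass in [11, Proposition 2.1].

## 6 A Condition for Coherence

A framework is **coherent** if all its preferred extensions are stable. The region of a preferred extension is open, so it has full dimension. Applying this to the max-based semantics gives a statement which mentions no weights.

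**Theorem 6.1.** *If $E$ is a preferred extension, then every initial component of $\mathcal G[U]$ contains a rigid odd cycle. Consequently, if $\mathcal G$ has no rigid odd cycle, then $\mathcal G$ and all its induced subframeworks are coherent and have a stable extension.*

This contains the classical case of finite frameworks without odd cycles [1, 15]. It also contains the case of symmetric frameworks without self-attacks [16], where every odd cycle can be reversed. In the language of graph theory, a digraph without rigid odd cycles is kernel-perfect.

**Example 6.2.** Take the cycle $1\to2\to\dots\to6\to1$, and add an argument $7$ which attacks $1$ and $4$ and is attacked by $3$ and $6$. There are exactly two odd cycles, and both pass through all seven arguments, so Theorem 6.1 applies. Neither classical case covers this framework. Nor does Duchet's condition that every odd cycle has two reversible attacks [17].

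## 7 Conclusions

For every attack function, making attacks infinitely strong turns a based gradual semantics into a rule which selects a complete extension from positive weights. Every complete extension is selected. The grounded and preferred extensions are recognised by the topology of their regions, and for the standard schemes the dimension of each region is determined by odd cycles.

We leave two questions open. The first is the complexity of deciding whether a framework has a rigid odd cycle. The second is which decay rates occur at exceptional weights when attacks are not symmetric.

## Appendix: Proofs

Results are proved in order of appearance, with auxiliary lemmas introduced where needed. When $w$ is fixed, we write $T_t=T_{t,w}$ and $x(t)=\sigma_t(w)$.

The map $T_t$ reverses order, so $T_t^2=T_t\circ T_t$ preserves it. If $0\preceq u\preceq T_t^2(u)$, then the even iterates of $u$ increase, and they converge to $x(t)$ by Theorem 2.2. Hence
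$$0\preceq u\preceq T_t^2(u)\implies u\preceq x(t). \tag{3}$$

**Proof of Theorem 3.2.** By homogeneity,
$$T_t^2(u)=\frac{w}{1+f\big(w/(t^{-1}+f(u))\big)}, \tag{4}$$
which is non-increasing in $t$. For $s<t$ we get $x(t)=T_t^2(x(t))\preceq T_s^2(x(t))$, so $x(t)\preceq x(s)$ by (3). It follows that
$$t\,x(t)=\frac{w}{t^{-1}+f(x(t))} \tag{5}$$
is non-decreasing. This proves part 1.

Let $x=\sigma_\infty(w)$ and let $E$ be its support. By (5), $tx_j(t)$ is bounded exactly when $f_j(x)>0$. By (1), this means $j\in E^+$, which proves part 3.

Next, $x_i(t)=w_i/(1+f_i(tx(t)))$. By (1), $i\in E$ exactly when $tx_j(t)$ is bounded for every $j\in\mathrm{Att}(i)$, that is, when $\mathrm{Att}(i)\subseteq E^+$. Finally, if $i\in E$ then $tx_i(t)\to\infty$, so $i\notin E^+$. Thus $E$ is complete. ∎

**Lemma A.1.** *If $w\in W_E$ and $x=\sigma_\infty(w)$, then (2) holds with $z=\lim_{t\to\infty}t\,x(t)_O$ and $r=w_U$.*

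*Proof.* Letting $t\to\infty$ in (5) gives $w_j=z_jf_j(x)$ for $j\in O$. For $i\in E$ all attackers lie in $O$, so $w_i=x_i(1+f_i(z))$.

It remains to show that $w_U\in Z(U)$. Fix $i\in U$ and let $h(t)$ be the largest $x_j(t)$ with $j\in\mathrm{Att}(i)\cap U$. By Theorem 3.2, $th(t)\to\infty$. The other attackers of $i$ lie in $O$, so their degrees are $o(h(t))$.

On the coordinates $\mathrm{Att}(i)$, the vectors $x(t)/h(t)$ and $x(t)_U/h(t)$ therefore eventually lie in the unit cube, and their difference tends to zero. The function $f_i$ is uniformly continuous on the cube, and it is at least $m$ at the second vector. Hence $f_i(x(t)_U)/f_i(x(t))\to1$.

Since $tx_i(t)f_i(x(t))=w_i-x_i(t)\to w_i$, we conclude that $q(\sqrt t\,x(t)_U)\to w_U$. ∎

**Lemma A.2.** *Let $E$ be complete, $w\in P$, $x\in P(E)$ and $z\in P(O)$. Suppose that $w_j=z_jf_j(x)$ on $O$ and $w_i\ge x_i(1+f_i(z))$ on $E$. Then $x\preceq\sigma_\infty(w)$.*

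*Proof.* For $j\in O$ we have $w_j/(t^{-1}+f_j(x))\le z_j$. For $i\in E$, equation (4) then gives $T_t^2(x)_i\ge w_i/(1+f_i(z))\ge x_i$. As $x$ vanishes off $E$, (3) gives $x\preceq x(t)$ for every $t$. ∎

**Lemma A.3.** *Let $E$ be complete and $w\in P$. Then $w\in W_E$ if and only if $w_U\in Z(U)$ and there are $x\in P(E)$ and $z\in P(O)$ with*
$$w_j=z_jf_j(x)\ \ (j\in O),\qquad w_i>x_if_i(z)\ \ (i\in E).$$

*Proof.* Necessity follows from Lemma A.1. For sufficiency, let $x'=\sigma_\infty(w)$ have support $E'$, put $O'=(E')^+$, and let $z'\in P(O')$ be given by Lemma A.1. For small $\varepsilon>0$, Lemma A.2 applies to $(\varepsilon x,z/\varepsilon)$. Hence $E\subseteq E'$ and $O\subseteq O'$, so $N=E'\setminus E$ is contained in $U$.

Suppose that $N\ne\emptyset$. Since $w_i=x'_i+x'_if_i(z')$ on $N$, there is $\theta>1$ such that
$$w_i>\theta^2x'_if_i(z')\qquad(i\in N). \tag{6}$$
Choose $y\in P(U)$ with $\theta^{-1}w_U\preceq q(y)\preceq\theta w_U$. Let $c=\max_{k\in N}x'_k/y_k$, attained at $i\in N$, so that $x'_N\preceq cy$.

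An attacker $j\in U$ of $i$ lies in $O'$ and has no attacker in $E$. Therefore
$$z'_j=\frac{w_j}{f_j(x'_N)}\ge\frac{w_j}{c\,f_j(y)}\ge\frac{y_j}{\theta c}.$$
The inequality $z'_j\ge y_j/(\theta c)$ also holds for attackers outside $U$, where $y_j=0$. Hence
$$x'_if_i(z')\ge cy_i\,\frac{f_i(y)}{\theta c}=\frac{q(y)_i}{\theta}\ge\frac{w_i}{\theta^2},$$
contradicting (6). Thus $E'=E$. ∎

**Proof of Theorem 4.1.** Necessity is Lemma A.1. Conversely, assume (2) and let $x'=\sigma_\infty(w)$. By Lemma A.3, $x'$ has support $E$, and by Lemma A.2, $x\preceq x'$. If $E=\emptyset$ we are done.

Otherwise let $c=\max_{k\in E}x'_k/x_k\ge1$, attained at $i$, and take $z'$ from Lemma A.1. For $j\in O$ we have $z'_j=w_j/f_j(x')\ge z_j/c$. Thus
$$w_i=x'_i(1+f_i(z'))\ge cx_i+x_if_i(z)=w_i+(c-1)x_i.$$
So $c=1$ and $x'=x$.

For the last assertion, note that $Z(U)\neq\emptyset$ and that the right-hand side of (2) always lies in $P$. ∎

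**Lemma A.4.** *Identify $P$ with $P(E\cup O)\times P(U)$. Then $W_E=V_E\times Z(U)$, where $V_E$ is a non-empty, open, contractible subset of $P(E\cup O)$.*

*Proof.* By Theorem 4.1, the product formula holds with $V_E$ the image of $P(E)\times P(O)$ under the continuous map $(x,z)\mapsto x+xf(z)+zf(x)$. This map is injective: after adding any $r\in Z(U)$ to obtain $w$, we recover $x=\sigma_\infty(w)$ and $z_j=w_j/f_j(x)$. By invariance of domain, it is a homeomorphism from a convex set onto an open set. ∎

**Proof of Theorem 4.3.** *Continuity.* If $w^{(k)}\to w$ in $P$, then $\sigma_t(w^{(k)})$ is bounded and each of its limit points is fixed by $T_{t,w}$. So $\sigma_t$ is continuous, and every coordinate of $\sigma_\infty=\inf_t\sigma_t$ is upper semicontinuous.

For lower semicontinuity, let $w\in W_E$, $x=\sigma_\infty(w)$ and $0<\theta<1$. Given $w'\in P$, define $z'\in P(O)$ by $z'_j=w'_j/f_j(x)$. The inequalities $w'_i>\theta x_i+x_if_i(z')$, for $i\in E$, hold at $w'=w$ and hence in a neighbourhood of $w$. In that neighbourhood, Lemma A.2 applied to $(\theta x,z'/\theta)$ gives $\theta x\preceq\sigma_\infty(w')$.

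*Part 1.* By Lemma A.4, it suffices to show that $Z(U)$ is contractible, and we may assume $U\ne\emptyset$. Restricting $f$ to the coordinates in $U$, with the others set to zero, gives an attack function for $\mathcal G[U]$ with the same map $q$. We may thus assume that $U=\mathcal A$. Then every argument is attacked and $Z(\mathcal A)=W_\emptyset$.

Consider the continuous map
$$\rho(w)=w-\sigma_\infty(w)=\lim_{t\to\infty}q\big(\sqrt t\,\sigma_t(w)\big). \tag{7}$$
As every argument is attacked, (2) shows that $\rho(w)\in P$. Hence $\rho(w)\in Z(\mathcal A)$. Moreover, $\rho$ is the identity on $W_\emptyset$. So $Z(\mathcal A)$ is a retract of the convex set $P$, and is contractible.

*Part 2.* If $w\in W_E$ is a limit of points of $W_{E'}$, then $E\subseteq E'$ by continuity of $\sigma_\infty$.

Conversely, let $E\subseteq E'$, and let $O'$ and $U'$ be the rejected and undecided sets of $E'$. The sets $N=E'\setminus E$ and $Q=O'\setminus O$ lie in $U$. For $s>0$, define $w(s)\in W_{E'}$ by (2) with
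$$x=\mathbf 1_E+s\mathbf 1_N,\qquad z=\mathbf 1_O+s^{-1}\mathbf 1_Q,\qquad r=q(\mathbf 1_{U'}).$$
Its coordinates are
$$w(s)_i=\begin{cases}1+f_i(\mathbf 1_O)& i\in E,\\ s+f_i(s\mathbf 1_O+\mathbf 1_Q)& i\in N,\\ f_i(\mathbf 1_E+s\mathbf 1_N)& i\in O,\\ f_i(\mathbf 1_N)& i\in Q,\\ r_i& i\in U'.\end{cases}$$
Each has a positive limit as $s\to0$. For $i\in N$, this is because $i$ has an attacker in $U$, which must lie in $Q$. So $w(s)$ converges to some $w\in P$. By continuity $\sigma_\infty(w)=\mathbf 1_E$, and thus $w\in W_E$.

*Parts 3 and 4.* The partition is finite, so $W_E$ is open exactly when it meets the closure of no other region. By part 2, this says that $E$ is maximal. Likewise, $W_E$ is closed exactly when its closure meets no other region. This says that $E$ is minimal, and hence grounded. ∎

For the next two proofs, Lemma A.4 reduces every claim to the corresponding claim about $Z(U)$. These claims are trivial when $U=\emptyset$, so we assume $U\neq\emptyset$.

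A linear order on $U$ defines a map $\pi\colon U\to U$ which sends each argument to its highest attacker in $U$. The cycles of $\pi$ are cycles of $\mathcal G[U]$, read backwards. Define $L_\pi\colon\mathbb R^U\to\mathbb R^U$ by $(L_\pi u)_i=u_i+u_{\pi(i)}$. The **chamber** of the order is the open cone of vectors $u$ with $u_i>u_j$ whenever $i$ is higher than $j$.

**Lemma A.5.** *The minimum of $\dim\ker L_\pi$ over all linear orders on $U$ is $\tau^*(E)$.*

*Proof.* A solution of $u_i=-u_{\pi(i)}$ is determined by its values on the cycles of $\pi$. It vanishes on odd cycles and has one free parameter on each even cycle. So $\dim\ker L_\pi$ is the number of even cycles of $\pi$.

Every cycle $C$ of $\pi$ is rigid. Indeed, let $\pi'$ be a different permutation of $C$ with $\pi'(i)\in\mathrm{Att}(i)$, and let $u$ lie in the chamber. Then $\sum_{i\in C}u_{\pi'(i)}<\sum_{i\in C}u_{\pi(i)}$, although both sums equal $\sum_{i\in C}u_i$.

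Each initial component is mapped into itself by $\pi$, so it contains a cycle of $\pi$, which is rigid. It follows that $\pi$ has at least $\tau^*(E)$ even cycles.

For the converse, choose one rigid cycle in each initial component, odd whenever possible. Let $C$ be a chosen cycle, with predecessor map $\gamma$. Draw an arrow from $\gamma(i)$ to $j$ whenever $i\in C$ and $j\in\mathrm{Att}(i)\cap C$ with $j\ne\gamma(i)$. A cycle of arrows $\gamma(i_1),\dots,\gamma(i_k)$ would have $k\ge2$. Sending $i_l$ to $\gamma(i_{l+1})$, with indices modulo $k$, and keeping $\gamma$ elsewhere would then contradict rigidity. Hence $C$ can be ordered so that all arrows point downwards.

Order each chosen cycle in this way, and place their arguments above all others. Order the remaining arguments by directed distance from the chosen cycles in $\mathcal G[U]$, with nearer arguments higher.

If $i$ lies on a chosen cycle, its attackers in $U$ lie in the same initial component, so $\pi(i)$ is its predecessor. For any other $i$, the map $\pi$ decreases the distance. So the cycles of $\pi$ are exactly the chosen ones, and $\tau^*(E)$ of them are even. ∎

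**Proof of Theorem 4.5.** *Part 1.* By Lemma A.5, some order has $L=L_\pi$ invertible. On its chamber $\Gamma$, inequality (1) gives
$$\log q(e^u)=Lu+g(u),$$
where $g$ is continuous and bounded. Let $R>0$ bound $\|L^{-1}g\|$. The points $u_0$ whose closed ball of radius $R$ lies in $\Gamma$ form a non-empty open set $\Gamma_0$.

For $u_0\in\Gamma_0$, the map $u\mapsto u_0-L^{-1}g(u)$ sends this ball into itself. By Brouwer's theorem it has a fixed point $u$, and then $\log q(e^u)=Lu_0$. So $\log Z(U)$ contains the open set $L\Gamma_0$.

*Part 2.* Let $K$ be an initial component with no odd cycle. It is strongly connected and contains a cycle, so it splits into non-empty sets $K_0$ and $K_1$ with all its attacks running between them.

Given $y,y'\in P(U)$, let $a=\min_{K_0}y'/y$ be attained at $i$, and let $b=\max_{K_1}y'/y$ be attained at $j$. Then $q(y')_i\le ab\,q(y)_i$ and $q(y')_j\ge ab\,q(y)_j$. Passing to the closure gives
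$$\min_{K_0}r'/r\le\max_{K_1}r'/r\qquad\text{for all } r,r'\in Z(U).$$
Thus every line with direction $\mathbf 1_{K_0}$ meets the closed set $\log Z(U)$ at most once. By Fubini's theorem, this set has measure zero, and hence so does $Z(U)$. ∎

**Proof of Theorem 5.1.** We use the following facts from [18, Chapter 2]. Polynomial images and closures of semialgebraic sets are semialgebraic. A non-empty semialgebraic set $Y$ is a finite union of smooth manifolds, and $\dim(\overline Y\setminus Y)<\dim Y$.

*Part 1.* Let $B=(a_{ij}^p)_{i,j\in U}$. On $U$ we have $q(y)^p=y^p\,(By^p)$. After the diffeomorphism $y\mapsto y^p$ of $P(U)$, we may therefore assume that $q(y)=y\,(By)$. Its image is then semialgebraic.

In logarithmic coordinates the Jacobian of $q$ is $I+H$, where $H_{ij}=b_{ij}y_j/(By)_i$. The matrix $H$ is stochastic, and $H_{ij}>0$ exactly when $j$ attacks $i$. Its closed communicating classes are thus the initial components $K$ of $\mathcal G[U]$.

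The block of $H$ on the remaining, transient, states has spectral radius less than $1$. By block triangularity,
$$\dim\ker(I+H)=\sum_K\dim\ker(I+H_K).$$
By the Perron–Frobenius theorem, $-1$ is an eigenvalue of the irreducible stochastic matrix $H_K$ exactly when its period is even, and it is then simple. The period is even exactly when $K$ has no odd cycle.

Hence $q$ has constant rank $|U|-\tau(E)$. By the constant rank theorem its image has this dimension, and by the facts above so does $Z(U)$.

*Part 2.* On the closure of each chamber, $\log q(e^u)=L_\pi u$. These closures cover $\mathbb R^U$. So $\log q(P(U))$ is a finite union of closed polyhedral cones, of dimensions $\operatorname{rank}L_\pi$. In particular $Z(U)=q(P(U))$, and Lemma A.5 gives $\dim Z(U)=|U|-\tau^*(E)$.

In both cases $W_E$ is a finite union of smooth manifolds. It therefore has positive measure exactly when it has dimension $n$. ∎

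**Proof of Theorem 5.3.** The rates on $E$ and $O$ follow from Theorem 3.2. By the previous proof, $Z(U)\setminus q(P(U))$ has measure zero when $p<\infty$, and it is empty for the max-based semantics. There are finitely many extensions, so we may assume that $U\ne\emptyset$ and $w_U=q(y)$ for some $y\in P(U)$.

Let $u=\sqrt t\,x(t)_U$, and let $z$ be as in Lemma A.1. For $i\in U$, the triangle inequality and $t\,x(t)_O\preceq z$ give
$$0\le\sqrt t\,f_i(x(t))-f_i(u)\le t^{-1/2}f_i(z).$$
The fixed point equation reads $w_i=u_i\big(t^{-1/2}+\sqrt t\,f_i(x(t))\big)$. Dividing by $w_i=y_if_i(y)$, we obtain
$$1=\frac{u_i}{y_i}\Big(\eta_i+\frac{f_i(u)}{f_i(y)}\Big),\qquad c_1t^{-1/2}\le\eta_i\le c_2t^{-1/2},$$
with constants $c_1,c_2>0$ independent of $t$ and $i$.

Let $a$ and $b$ be the largest and smallest values of $u_i/y_i$ on $U$. Then $b\le f_i(u)/f_i(y)\le a$. Evaluating at the two extremal indices gives
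$$a(c_1t^{-1/2}+b)\le1\le b(c_2t^{-1/2}+a).$$
Hence $c_1a\le c_2b$ and $ab\le1$, so $a^2\le c_2/c_1$. For $t\ge1$ we also have $b\ge1/(c_2+a)$. So the coordinates of $u$ on $U$ are bounded above and bounded away from zero. ∎

**Proof of Proposition 5.4.** Raising the conditions of Lemma A.3 to the power $p$ turns them into the same conditions for the $L^1$-based scheme with matrix $(a_{ij}^p)$ and weights $w^p$. This proves part 1 and reduces part 2 to $p=1$.

Write $v[S]=\sum_{i\in S}v_i$. For $y\succeq0$, symmetry of $A$ gives
$$q(y)[S]=\sum_{i\in S,\ j\in S^+}a_{ij}y_iy_j\le q(y)[S^+].$$
Let $x=\sigma_\infty(w)$ have support $E$. The limit formula in (7) holds in any framework, so $w-x$ satisfies the same inequality. Therefore
$$w[S]-w[S^+]\le x[S]-x[S^+]\le x[S]\le x[E],$$
and the last inequality is strict unless $E\subseteq S$. By (2) and symmetry,
$$w[E]-w[E^+]=x[E]+x^{\top}Az-z^{\top}Ax=x[E].$$
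So $E$ is a maximiser, and it is contained in every maximiser. ∎

**Proof of Theorem 6.1.** Use the max-based semantics. If $E$ is preferred, then $W_E$ is non-empty and open by Theorems 4.1 and 4.3. So $\dim W_E=n$, and Theorem 5.1 gives $\tau^*(E)=0$. This is the first assertion.

If $\mathcal G$ has no rigid odd cycle, it follows that $\mathcal G[U]$ has no initial component. Hence $U=\emptyset$ and $E$ is stable. Preferred extensions always exist, so a stable extension exists. Finally, rigidity of a cycle depends only on the subframework induced on its arguments, so the hypothesis passes to every induced subframework. ∎
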